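# Transformer with Blank Tokens Learns Optimal Nonparametric Variable Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention is often described as a mechanism for selecting variables. For group-sparse data, existing training guarantees confirm this when the label follows a linear rule and the gradient is computed from infinitely many samples. We study the problem in which both the relevant groups and the form of their effect are unknown. We show that a one-layer, single-head softmax transformer without an MLP solves this problem once its input is padded with blank tokens. Suppose that the label depends additively on $s$ of $D$ independent, normalized groups of dimension $d$, through unknown functions of smoothness $\beta$. Early-stopped gradient descent on $n$ samples, applied to all parameters with no penalty, then attains squared error $\tilde O(sn^{-2\beta/(2\beta+d-1)})+O(s\log D/n)$. This rate is minimax optimal up to a power of $\log n$. With the cross-entropy loss, the same model learns every classification rule that depends on one group from a number of samples polylogarithmic in $D$, however the groups are correlated. The blank tokens act as hidden neurons, and the selection is carried out by the positional part of the value vector.

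## 1 Introduction

Transformers (Vaswani et al., 2017) are routinely applied to long inputs of which only a small part matters. A common explanation of their success is that attention finds this part. Edelman et al. (2022) gave the explanation a statistical form: the capacity of a norm-bounded attention layer grows only logarithmically with the input length. A capacity bound, however, does not say what gradient descent will find.

Several works therefore analyze training itself. Jelassi et al. (2022), Wang et al. (2024) and Marion et al. (2025) show that attention learns to locate informative tokens in specific data models. Zhang, Meng and Cao (2025) connect this question with group sparsity. In their model the label is a linear threshold function of one of $D$ groups of variables, and population gradient descent moves almost all attention onto that group. Zhang et al. (2026) obtain population guarantees for a class of bilinear teachers.

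In these group-sparse results the form of the rule is built into the model. Once every query attends to one fixed group, the output of the attention layer is affine in that group. Variable selection is harder when the rule is unknown, because a relevant group may have no linear correlation with the label. Statisticians solve this problem with specially designed penalties (Koltchinskii and Yuan, 2010; Raskutti et al., 2012). We ask whether an attention layer trained by gradient descent can match those estimators.

We prove that the architecture of Zhang et al. (2025) can, provided that its tokens are normalized, its input is padded with zero vectors, and its queries are initialized at random. Our contributions are as follows.

1. **An optimal rate from finite samples.** For sparse additive targets, gradient descent attains the minimax rate up to a power of $\log n$, with no extra factor on the selection term $s\log D/n$ (Theorem 3.3, Corollary 3.4 and Proposition 3.5). All parameters share one learning rate, and the algorithm is not given $s$. It selects no irrelevant group, and it selects every group whose signal exceeds a constant multiple of the error bound.

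2. **A guarantee for every distribution.** With the cross-entropy loss, the trained model competes with additive predictors under any joint law of normalized tokens and label (Theorem 4.1). In particular, it reaches the Bayes error whenever the label depends on a single group (Corollary 4.2).

3. **A different mechanism of selection.** The padded layer evolves as an additive model with one multiplicative gate per group (Lemma 5.1). Its neurons and gates live in two parameter blocks that stay identically zero in the analysis of Zhang et al. (2025). We also show that a sequence length polynomial in $n$ is necessary for the optimal rate (Proposition 3.5).

To our knowledge, this is the first near-minimax guarantee for nonparametric variable selection by a transformer trained with gradient descent.

**Notation.** We fix $d\ge2$ and set $q=d-1$. Let $\mathbb S$ be the unit sphere of $\mathbb R^d$ and $\mu$ its uniform probability measure. For functions on $\mathbb S$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$. A mean-zero function with spherical harmonic components $g^{(l)}$ has Sobolev norm $\|g\|_{H^\beta}^2=\sum_{l\ge1}l^{2\beta}\|g^{(l)}\|^2$. The average over the training sample is $\mathbb E_n$. We write
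$$Q=nD,\qquad \iota=\log Q .$$
The positive constants $c,C$ may change between occurrences. They depend only on $d$, and on $\beta$ in statements that involve it. The notation $\tilde O$ hides powers of $\log n$.

## 2 Additional related works

**Added tokens.** Pause, filler and register tokens can improve transformers in practice (Goyal et al., 2024; Pfau et al., 2024; Darcet et al., 2024). Their theory mostly concerns expressive power (London and Kanade, 2025; Svete et al., 2026). The idea that added tokens can play the role of hidden units is not new. Sukhbaatar et al. (2019) replace the feed-forward layer by persistent keys and values. Petrov et al. (2024) prove universal approximation by prefixes, using the same exponential kernel on the sphere that appears below; see also Hsu and Lai (2026). The closest training result is that of Liang et al. (2024), who show by a tangent kernel argument that optimizing a long prefix in a stylized model drives the training loss to zero. Our added tokens have no trainable content, they act as neurons through their queries, and our guarantees concern test error and selection.

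**Sparse additive models.** These models were developed by Ravikumar et al. (2009), among others. Their minimax theory is due to Koltchinskii and Yuan (2010), Raskutti et al. (2012) and, for multivariate components, Yang and Tokdar (2015). The neural estimators of Xu et al. (2022), Bhattacharya et al. (2023) and Kolb et al. (2025) use explicit penalties.

**Implicit regularization.** Vaškevičius et al. (2019) and Zhao et al. (2019) show that multiplicative parameterizations with small initialization recover sparse linear models. Li et al. (2023) treat group-sparse linear regression. We borrow their principle that irrelevant coordinates grow too slowly to leave a small initialization. We also use a balancedness law of the kind studied by Du et al. (2018), and linearization by a large output scale (Chizat et al., 2019). Only the attention scores are linearized here. The gates change by factors polynomial in $nD$, and this is what produces selection.

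## 3 Transformers learn nonparametric "group sparse" data

This section describes the data, the model and the algorithm, and then states the main result.

**Group sparse learning problem.** The input is $\mathbf X=[\mathbf x_1,\dots,\mathbf x_D]$, with one column for each group.

**Definition 3.1 (Sparse additive data).** The groups $\mathbf x_1,\dots,\mathbf x_D$ are independent with law $\mu$. The label satisfies $|y|\le1$ and
$$f^*(\mathbf X):=\mathbb E[y\mid\mathbf X]=b^*+\sum_{k\in\mathcal J}g_k(\mathbf x_k),\qquad \int g_k\,d\mu=0,$$
where $\mathcal J\subset[D]$ has at most $s$ elements and $1\le s\le D$.

These inputs are isotropic Gaussian groups after normalization. For $s=1$ and $y\in\{\pm1\}$, the definition allows every conditional law of the label given the relevant group.

**One-layer transformer with blank tokens.** Append $M$ blank tokens $\mathbf x_{D+1}=\dots=\mathbf x_\Lambda=\mathbf 0$, where $\Lambda=D+M$. Let $\mathbf p_1,\dots,\mathbf p_\Lambda\in\mathbb R^\Lambda$ be orthogonal positional encodings of squared norm $P=(\Lambda+1)/2$, such as the sine encodings of Zhang et al. (2025). Put $\mathbf z_j=[\mathbf x_j^\top,\mathbf p_j^\top]^\top$. We use their model,
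$$f(\mathbf X)=\sum_{j=1}^\Lambda\sum_{k=1}^\Lambda \mathbf S_{kj}\,\mathbf v^\top\mathbf z_k,\qquad \mathbf S_{kj}=\frac{\exp(\mathbf z_k^\top\mathbf W\mathbf z_j)}{\sum_{k'}\exp(\mathbf z_{k'}^\top\mathbf W\mathbf z_j)}.\tag{3.1}$$
We split $\mathbf v$ into $\mathbf v_1,\mathbf v_2$ and $\mathbf W$ into $\mathbf W_{11},\mathbf W_{12},\mathbf W_{21},\mathbf W_{22}$. Index 1 refers to content and index 2 to position.

**Loss function and training algorithm.** In this section $\ell(f,y)=(f-y)^2/2$. With $\Theta=(\mathbf v,\mathbf W)$ and $n$ independent samples, we run
$$\Theta^{(t+1)}=\Theta^{(t)}-\eta\nabla\mathcal L(\Theta^{(t)}),\qquad \mathcal L=\mathbb E_n\,\ell(f(\mathbf X),y).$$

The initialization has a resolution $m\in\mathbb N$ and a scale $\gamma$. Define
$$\kappa=40dm^2,\qquad Z_\kappa=\int e^{\kappa\,\omega^\top\mathbf x}d\mu(\omega),\qquad \alpha=Q^{-4},\qquad \sigma=\gamma^{1/2}(P/\Lambda)^{1/4}.$$
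The number $Z_\kappa$ is the same for all $\mathbf x\in\mathbb S$. Draw $\omega_1,\dots,\omega_\Lambda$ independently from $\mu$. Start $\mathbf v_1,\mathbf W_{11},\mathbf W_{21}$ at zero, and specify the other blocks by
$$\mathbf W_{12}\mathbf p_j=\kappa\omega_j,\qquad \mathbf p_k^\top\mathbf W_{22}\mathbf p_j=\mathbb 1\{k\le D\}\log\frac{\gamma M}{\Lambda Z_\kappa},\qquad \mathbf v_2^\top\mathbf p_k=\frac\alpha\sigma\Big(\mathbb 1\{k\le D\}-\frac{\gamma D}{\Lambda}\Big).\tag{3.2}$$
Thus the queries are random, and all real tokens receive the same logit offset and the same small value. The term $\gamma D/\Lambda$ centers the output. The **gate** of group $k$ is
$$a_k=\sigma\,\mathbf v_2^\top(\mathbf p_k-\mathbf p_\Lambda),$$
which starts at $\alpha$.

Let $\bar m=\lceil C(m\sqrt{\log n}+\log n)\rceil$, with $C$ fixed in Lemma E.1. Let $N\asymp\bar m^{q}$ be the dimension of the space of spherical harmonics of degrees $1,\dots,\bar m$. This is the effective number of parameters per group.

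**Condition 3.2.** For a sufficiently large $C$, we have $n\ge\max\{C,N\}$, $\gamma\ge Q^C$, $M\ge\gamma^3$ and $\eta\le\Lambda^{-C}$.

The condition allows $M$, $1/\eta$ and the numbers of iterations below to be polynomial in $nD$.

**Optimal risk bounds.** For $k\in\mathcal J$, let $\rho_k$ be the $L^2(\mu)$ distance from $g_k$ to the polynomials of degree at most $m$. Put $\rho_k=0$ for $k\notin\mathcal J$.

**Theorem 3.3.** Assume Definition 3.1, Condition 3.2 and $n\ge Cs^2N\iota^2\log n$. Let $\varepsilon>0$ satisfy
$$\max\Big\{\frac{N+\iota}{n},\ \frac1s\sum_k\rho_k^2\Big\}\le\varepsilon^2\le\frac1s .$$
Set $\tau^*=c_0\iota/\varepsilon$ for a sufficiently small constant $c_0$, and $T^*=\lfloor\tau^*/(\eta P\sigma^2)\rfloor$. With probability at least $1-1/n$, the following hold at iteration $T^*$.

1. *The target is learned:* $\mathbb E_{\mathbf X}(f(\mathbf X)-f^*(\mathbf X))^2\le Cs\varepsilon^2$.

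2. *The value vector selects the variables:*
$$\{k\in\mathcal J:\|g_k\|\ge C\sqrt s\,\varepsilon\}\ \subset\ \{k\le D:a_k>1/Q\}\ \subset\ \mathcal J .$$
Moreover, replacing the groups outside $\mathcal J$ by arbitrary unit vectors changes $f$ by at most $2n^{-2}$.

3. *The attention map stays close to its initial value:* $|\mathbf S^{(T^*)}_{kj}/\mathbf S^{(0)}_{kj}-1|\le1/Q$ for every input and all $k,j$.

For binary labels, the first conclusion also bounds the excess classification error of $\operatorname{sign}f$ by $C\sqrt s\,\varepsilon$. The last two conclusions show that an attention layer can select the right variables while attending to relevant and irrelevant groups almost identically.

**Corollary 3.4.** Assume Definition 3.1 with $\|g_k\|_{H^\beta}\le1$ for some $\beta>0$, and suppose that $s^2\iota^2(\log n)^{1+q/2}\le cn^{2\beta/(2\beta+q)}$. Choose
$$m=\big\lceil(n/\log^{q/2}n)^{1/(2\beta+q)}\big\rceil,\qquad \varepsilon^2=m^{-2\beta}+(N+\iota)/n .$$
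Under Condition 3.2, with probability at least $1-1/n$, iteration $T^*$ satisfies
$$\mathbb E_{\mathbf X}(f-f^*)^2\le Cs\Big[\Big(\frac{\log^{q/2}n}{n}\Big)^{\frac{2\beta}{2\beta+q}}+\frac{\log D}{n}\Big].$$

The corollary follows from $\rho_k\le m^{-\beta}$ and $N/n\asymp m^{-2\beta}$. None of its tuning parameters depends on $s$, and it needs no lower bound on the size of the components.

The next result shows that the rate is essentially optimal, and that long sequences are needed to reach it. Its first part is the standard minimax bound adapted to our setting.

**Proposition 3.5.** Consider the distributions of Definition 3.1 with $y\in\{\pm1\}$ and $\|g_k\|_{H^\beta}\le1$.

1. Let $\varepsilon_n^2=n^{-2\beta/(2\beta+q)}+(\log D)/n$. If $s\varepsilon_n\le c$, every estimator has expected squared error at least $cs\varepsilon_n^2$ on one of these distributions.

2. For every $D\ge1$ and $M\ge0$, one of these distributions has $\mathcal J=\{1\}$ and satisfies $\inf_{\mathbf v,\mathbf W}\mathbb E(f-f^*)^2\ge c(D+M)^{-8\beta/q}$.

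In particular, for fixed $D$ and no padding, model (3.1) is inconsistent under every training algorithm.

## 4 Dependent groups and the cross-entropy loss

We now drop the assumptions that the groups are independent, that they are uniformly distributed, and that the model is well specified. We use $\ell(f,y)=\log(1+e^{-yf})$ and the same initialization.

We compare the trained model with additive predictors $g(\mathbf X)=g_0+\sum_{k\le D}g_k(\mathbf x_k)$, where each $g_k$ is a polynomial of degree at most $2m$ with $\int g_k\,d\mu=0$. Write $\|g\|_*=|g_0|+\sum_k\|g_k\|$. Let $\bar f$ be $f$ truncated to $[-\log n,\log n]$, which has the same sign as $f$.

**Theorem 4.1.** Let $(\mathbf X,y)$ have any distribution on $\mathbb S^D\times\{\pm1\}$. Assume Condition 3.2 and $n\ge CN^4\iota^5$. Set $\tau^*=c_0\sqrt{n/(N\iota)}$ for a sufficiently small constant $c_0$, and $T^*=\lfloor\tau^*/(\eta P\sigma^2)\rfloor$. For each $g$ as above, with probability at least $1-1/n$, iteration $T^*$ satisfies
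$$\mathbb E\,\ell(\bar f(\mathbf X),y)\le\mathbb E\,\ell(g(\mathbf X),y)+C(1+\|g\|_*)\Big(\frac{N^4\log^5(nD)}{n}\Big)^{1/8}.$$

The rate is slower than in Theorem 3.3, but there is no condition on the design. Irrelevant groups may even be copies of relevant ones.

**Corollary 4.2 (Every one-group rule is learned).** Consider a sequence of such distributions in which $y$ is conditionally independent of $\mathbf X$ given one group $\mathbf x_{j^*}$, and the law of $(\mathbf x_{j^*},y)$ is fixed. Suppose that $\log D\le n^{1/6}$, and train as in Theorem 4.1 with $m=\lceil\log n\rceil$. Then the classification error of $\operatorname{sign}f$ converges in probability to the Bayes error.

## 5 Proof sketch

We state three lemmas and deduce Theorem 3.3 from them. The lemmas are proved in Appendix B. Throughout, we interpolate the iterates linearly and use the time $\tau=\eta P\sigma^2t$. A prime denotes $d/d\tau$.

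**Blank tokens turn attention into a gated additive model.** Define
$$\varphi(\omega,\mathbf x)=e^{\kappa\omega^\top\mathbf x}/Z_\kappa,\qquad \psi=\varphi-1,\qquad (Kw)(\mathbf x)=\langle w,\psi(\cdot,\mathbf x)\rangle .$$
The blank keys dominate every softmax denominator. Query $j$ therefore initially gives group $k$ a weight close to $(\gamma/\Lambda)\varphi(\omega_j,\mathbf x_k)$, which is a bump centered at $\omega_j$. Because the tokens are normalized, these bumps add up to nearly a constant. Training the positional logits reweights them separately for each group.

Let $r=-\partial_f\ell(f,y)$ be the residual of the transformer at the current time. Define functions on $\mathbb S$ by
$$G_k=\mathbb E_n[r\,\psi(\cdot,\mathbf x_k)],\qquad \theta_k(\tau)=\int_0^\tau a_kG_k .$$

**Lemma 5.1.** Fix any training sample and either loss, and put $\xi=Q^{-100}$. Under Condition 3.2, with probability at least $1-1/(2n)$ over the initialization, the following hold on $0\le\tau\le n$ for all $k\le D$.

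(a) There is a scalar $b(\tau)$ with $b(0)=0$ such that
$$\sup_{\mathbf X}\Big|f(\mathbf X)-b-\sum_ka_k(K\theta_k)(\mathbf x_k)\Big|\le\xi .$$
Every attention score is within a factor $1\pm\xi$ of its initial value.

(b) $\int_0^n|a_k'-\langle\theta_k,G_k\rangle|\le\xi$ and $\int_0^n|\mathbb E_nr|\le\xi$.

(c) $a_k>0$, $\ \alpha^2/2\le a_k^2-\|\theta_k\|^2\le2\alpha^2$, and $\sum_ka_k^2\le Cn$.

(d) $\mathcal L\le1$, and for $\tau_1\le\tau_2$,
$$\mathcal L(\tau_2)+\frac12\int_{\tau_1}^{\tau_2}\sum_ka_k^2\|G_k\|^2\le\mathcal L(\tau_1)+\xi .$$

By (c), $\|\theta_k\|+\sqrt2\alpha$ is at least $a_k$ and grows at relative rate at most $\|G_k\|$. Hence
$$a_k(\tau)\le\sqrt2\,\alpha\exp\Big(\int_0^\tau\|G_k\|\Big).\tag{5.1}$$
A group can enter the model only after its gradient has accumulated to order $\iota$.

**The gradient of a group is its own error plus noise.** Assume now the hypotheses of Theorem 3.3, and let $R=\sqrt s\,\varepsilon\le1$. Lemma E.3 provides mean-zero polynomials $g_k^\circ$ of degree at most $2m$ such that $\|g_k-g_k^\circ\|\le\rho_k$ and $f^\circ=b^*+\sum_{k\in\mathcal J}g_k^\circ(\mathbf x_k)$ is bounded.

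Let $\Pi$ be the projection onto degrees $1,\dots,\bar m$. For $k\in\mathcal J$, put
$$F_k=a_k\Pi K\theta_k,\qquad e_k=g_k^\circ-F_k .$$
Put $e_k=0$ for the other groups, and define
$$e_0=b^*-b,\qquad E^2=e_0^2+\sum_{k\in\mathcal J}\|e_k\|^2 .$$
Let $\hat\tau$ be the first time at which $a_k=Q^{-2}$ for some $k\notin\mathcal J$, or $n$ if there is no such time before $n$.

Finally, let $\delta=C\sqrt{sN\iota/n}$ as in Lemma E.4. The assumption on $n$ gives
$$\delta\sqrt s\log n\le c,\qquad \delta^2\le R,\tag{5.2}$$
where $c$ can be made as small as needed.

**Lemma 5.2.** With probability at least $1-1/n$, the conclusions of Lemma 5.1 hold and, for all $\tau\le\hat\tau$,
$$\sup_{\mathbf X}\Big|f-b-\sum_{k\in\mathcal J}F_k(\mathbf x_k)\Big|\le n^{-2},\qquad \big|2\mathcal L-\mathbb E_n(y-f^\circ)^2-E^2\big|\le\tfrac12E^2+CR^2 .\tag{5.3}$$
Moreover, for every $k\le D$,
$$\mathbb E_nr=e_0+\zeta_0,\qquad \Pi G_k=K(e_k+\zeta_k),\qquad \|G_k-\Pi G_k\|\le2n^{-5},\tag{5.4}$$
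where
$$\|\zeta_k\|\le\rho_k+C\varepsilon+\delta E,\qquad \zeta_0^2+\sum_{k\in\mathcal J}\|\zeta_k\|^2\le CR^2+2\delta^2E^2 .\tag{5.5}$$

**The error decays before an irrelevant gate opens.** Two obstacles remain. A gate may open and then close again, and the eigenvalues of $K$ tend to zero. We handle the first by charging each closing of a gate to a decrease of the loss. We handle the second by bounding the time integral of the high-frequency error, in a way that does not depend on the gates.

**Lemma 5.3.** On the event of Lemma 5.2, for all $0<\tau\le\hat\tau$,
$$E(\tau)\le C\min\{1,\ R+\sqrt s\,\iota/\tau\}.$$

*Proof of Theorem 3.3.* Note that $\tau^*\le c_0\sqrt{n\iota}<n$. For $k\notin\mathcal J$, (5.4), (5.5) and Lemma 5.3 give
$$\int_0^{\min\{\hat\tau,\tau^*\}}\|G_k\|\le C\varepsilon\tau^*+C\delta\big(R\tau^*+\sqrt s\,\iota\log n\big)\le C\big(c_0+\delta\sqrt s\log n\big)\iota\le\iota .$$
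By (5.1), $a_k\le\sqrt2Q^{-3}<Q^{-2}$ on this interval. Hence $\hat\tau>\tau^*$, and no irrelevant gate exceeds $1/Q$.

Iteration $T^*$ corresponds to a time in $[\tau^*/2,\tau^*]$. There Lemma 5.3 gives $E\le CR$. By (5.3) and the independence of the groups,
$$\big(\mathbb E(f-f^*)^2\big)^{1/2}\le E+\Big(\sum_k\rho_k^2\Big)^{1/2}+n^{-2}\le CR .$$

For $k\in\mathcal J$ we have $a_k^2\ge a_k\|\theta_k\|\ge\|F_k\|\ge\|g_k\|-CR$. If $\|g_k\|\ge(C+1)R$, then $a_k^2\ge R>Q^{-2}$. The insensitivity to irrelevant groups follows from (5.3), and the third conclusion is part of Lemma 5.1(a). ∎

## 6 Conclusions and limitations

A single padded attention head, trained by gradient descent without a penalty, finds the relevant groups and learns their nonlinear effects at nearly the minimax rate. It remains consistent for one-group rules under arbitrary dependence. It needs neither an MLP nor a concentrated attention map.

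The results have several limitations. The padding is a large polynomial in $nD$, far above the lower bound of Proposition 3.5, and the step size is correspondingly small. The initialization has prescribed scales, and our conclusion about the attention map is specific to those scales. The optimal rate requires independent uniform groups, the squared loss, a resolution matched to $\beta$, and the stated restriction on $s$ and $\log D$. The group dimension is fixed, and interactions between groups are not covered. We report no experiments. Whether a moderate number of blank tokens suffices for training remains open.

## Appendix A. Detailed comparison with Zhang et al. (2025)

Zhang et al. (2025) train (3.1) without padding, from zero initialization, on the population cross-entropy loss. Their label is $\operatorname{sign}\langle\mathbf v^*,\mathbf x_{j^*}\rangle$. A sign symmetry keeps $\mathbf v_2$, $\mathbf W_{12}$ and $\mathbf W_{21}$ at zero. The block $\mathbf W_{22}$ selects the group and $\mathbf v_1$ learns the rule. Their finite-sample bound, of order $(d+D)/n$ up to logarithms and a margin factor, concerns fine-tuning after the relevant group has been found.

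Here $\mathbf W_{12}$ supplies the neurons, $\mathbf W_{22}$ learns the rule, and $\mathbf v_2$ selects the groups. Selection is learned from the same finite sample as the rule. Normalizing the tokens does not change their label, so their data model is a special case of Corollary 4.2. Our results do not contain theirs, which allow a constant step size, zero initialization and growing $d$.

## Appendix B. Proofs for Section 5

### B.1 Proof of Lemma 5.1

We work on the event of Lemma E.2, whose error $\Lambda^{-1/3}$ is at most $1/\gamma$. We write $O_*(z)$ for a quantity bounded by $Q^Cz$, uniformly over inputs and $\tau\le n$, where $C$ does not depend on $\gamma,M,\eta$. It suffices to bound each error by $O_*(\gamma^{-1/2})$ and then take the constant in Condition 3.2 large.

**Step 1: coordinates.** Let $c_k=\mathbf v_2^\top\mathbf p_k$, $u_{kj}=\mathbf p_k^\top\mathbf W_{22}\mathbf p_j$ and $A_{kj}=\mathbf z_k^\top\mathbf W\mathbf z_j$.

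Consider exchanging $(c_k,\mathbf W_{21}^\top\mathbf p_k,(u_{kj})_j)$ between two blank keys. This is an orthogonal map of the parameters that preserves both $f$ and the initialization. Hence all blank keys have the same parameters at all times, and we represent them by the key $\Lambda$.

For $k\le D$, let $\Delta_{kj}$ be the change of $A_{kj}-A_{\Lambda j}$ since initialization, and let $V_k=a_k/\sigma+\mathbf v_1^\top\mathbf x_k$. By (3.2),
$$\mathbf S_{kj}=\frac{\frac\gamma\Lambda\varphi(\omega_j,\mathbf x_k)e^{\Delta_{kj}}}{1+\sum_{l\le D}\frac\gamma\Lambda\varphi(\omega_j,\mathbf x_l)e^{\Delta_{lj}}},\qquad f=\Lambda c_\Lambda+\sum_{k\le D}V_k\sum_j\mathbf S_{kj}.\tag{B.1}$$
Define $b=\Lambda c_\Lambda+(\gamma/\sigma)\sum_{k\le D}a_k$, so that $b(0)=0$. At initialization, Lemma E.2 gives $\sum_j\mathbf S_{kj}=\gamma+O_*(1)$. Thus $f=O_*(\gamma^{-1/2})$ and $\mathcal L(0)\le3/4$.

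**Step 2: energy.** We have $\|\Theta^{(0)}\|\le\Lambda$. The softmax has bounded first and second derivatives. So on the ball $\|\Theta\|\le2\Lambda$, the gradient and Hessian of $\mathcal L$ are bounded by a fixed power of $\Lambda$. While the path stays in this ball, the condition on $\eta$ gives
$$\Theta'=-(P\sigma^2)^{-1}(\nabla\mathcal L+\mathrm{err}),\quad \|\mathrm{err}\|\le\Lambda^{-10},\qquad \mathcal L'\le-\tfrac12P\sigma^2\|\Theta'\|^2+\Lambda^{-20}.\tag{B.2}$$
Therefore $\int P\sigma^2\|\Theta'\|^2\le2$, and the displacement is at most $(2n/(P\sigma^2))^{1/2}\le1$. The path never leaves the ball. It follows that $\mathcal L\le1$ and $\mathbb E_nr^2\le2$.

Put $U_{kj}=(\gamma/\sigma)(u_{kj}-u_{kj}(0))$. The encodings are orthogonal and $\sigma^4=\gamma^2P/\Lambda$, so
$$P\sigma^2\|\Theta'\|^2\ge\sigma^2\sum_{k\le\Lambda}(c_k')^2+\frac1\Lambda\sum_{k\le D}\sum_j(U_{kj}')^2 .\tag{B.3}$$
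Since $M\ge D$, this gives $\sum_ka_k^2\le Cn$. It also gives $\int(c_\Lambda')^2\le2/(M\sigma^2)$.

**Step 3: the remaining parameters barely move.** By (B.2), each coordinate $w$ below has velocity $\nu_w\mathbb E_n[r\,\partial_wf]+O(\Lambda^{-10})$.

| Coordinate $w$ | Multiplier $\nu_w$ |
|---|---|
| $\mathbf v_1,\ \mathbf W_{11}$ | $(P\sigma^2)^{-1}$ |
| $c_k,\ \mathbf W_{12}\mathbf p_j,\ \mathbf W_{21}^\top\mathbf p_k$ | $\sigma^{-2}$ |
| $u_{kj}$ | $P\sigma^{-2}$ |

Consider the maximal interval on which $\|\mathbf v_1\|\le\gamma^{-1/2}$ and $|\Delta_{kj}|\le1$ for all inputs. There $V_k=O_*(\gamma^{-1/2})$ and $\mathbf S_{kj}=O_*(\gamma/\Lambda)$ for $k\le D$. Put $\bar V_j=\sum_{k\le D}\mathbf S_{kj}V_k=O_*(\gamma^{1/2}/\Lambda)$. Then
$$\frac{\partial f}{\partial A_{kj}}=\begin{cases}\mathbf S_{kj}(V_k-\bar V_j)=O_*(\gamma^{1/2}/\Lambda),&k\le D,\\[2pt]-\mathbf S_{kj}\bar V_j=O_*(\gamma^{1/2}/\Lambda^2),&k>D.\end{cases}$$

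Blank tokens have zero content. So each of $\mathbf W_{11}$, $\mathbf W_{12}\mathbf p_j$ and $\mathbf W_{21}^\top\mathbf p_k$ enters at most $D^2$ logits. Also $\partial f/\partial\mathbf v_1=O_*(\gamma)$. By the table, all these coordinates move by $O_*(1/\Lambda)$, as does $u_{kj}$ for $k>D$. Consequently
$$\Delta_{kj}=(\sigma/\gamma)U_{kj}+O_*(1/\Lambda),\qquad U_{kj}'=a_k\mathbb E_n\big[r\,\varphi(\omega_j,\mathbf x_k)e^{\Delta_{kj}}\big]+O_*(\gamma/\Lambda).$$
Thus $U_{kj}=O_*(1)$ and $\Delta_{kj}=O_*(\gamma^{-1/2})$. The interval is therefore all of $[0,n]$. By (B.1), the claim about attention scores follows. Writing $\bar r=\mathbb E_nr$, we also obtain
$$U_{kj}'=a_k\big(\bar r+G_k(\omega_j)\big)+O_*(\gamma^{-1/2}).\tag{B.4}$$

**Step 4: the output.** Each blank key receives total attention $(\Lambda-O_*(\gamma))/M$. Hence
$$\sigma^2c_\Lambda'=(\Lambda/M)\bar r+O_*(\gamma/\Lambda).$$
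Step 2 gives $\int\bar r^2=O_*(\gamma/M)$, so $\int|\bar r|=O_*(1/\gamma)$. Integrating (B.4) yields $U_{kj}=\theta_k(\omega_j)+O_*(\gamma^{-1/2})$, and therefore
$$e^{\Delta_{kj}}=1+(\sigma/\gamma)\theta_k(\omega_j)+O_*(1/\gamma).$$

Both $\theta_k$ and $G_k$ are linear combinations of the functions $\psi(\cdot,\mathbf x)$ at the training tokens. The absolute values of their coefficients sum to $O_*(1)$. Lemma E.2 thus gives
$$\sum_j\mathbf S_{kj}=\gamma+\sigma(K\theta_k)(\mathbf x_k)+O_*(1).\tag{B.5}$$
Substituting in (B.1) proves (a).

**Step 5: the gates.** By (B.5) and $\sigma c_\Lambda'=O_*(\gamma^{-1/2})$,
$$a_k'=\langle\theta_k,G_k\rangle+(\gamma/\sigma)\bar r+O_*(\gamma^{-1/2}).$$
Together with $\int|\bar r|=O_*(1/\gamma)$, this proves (b).

Next, $(a_k^2-\|\theta_k\|^2)'=2a_k(a_k'-\langle\theta_k,G_k\rangle)$. So $a_k^2-\|\theta_k\|^2$ stays within $C\sqrt n\,\xi\le\alpha^2/2$ of $\alpha^2$. In particular $a_k$ never vanishes, which proves (c).

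Finally, (B.4) and Lemma E.2 give
$$\frac1\Lambda\sum_j(U_{kj}')^2=a_k^2(\bar r^2+\|G_k\|^2)+O_*(\gamma^{-1/2}).$$
With (B.2) and (B.3), this proves (d). ∎

### B.2 Proof of Lemma 5.2

We work on the events of Lemmas 5.1 and E.4. Before $\hat\tau$, the irrelevant groups contribute at most $DQ^{-4}\sqrt{N+1}$ to the sum in Lemma 5.1(a). By Lemma E.1, the degrees above $\bar m$ contribute at most $n^{-5}\sum_ka_k^2\le Cn^{-4}$. This proves the first part of (5.3). Lemma E.1 also gives $\|G_k-\Pi G_k\|\le n^{-5}\mathbb E_n|r|\le2n^{-5}$.

We can now write
$$r=(y-f^\circ)+e(\mathbf X)+\mathrm{rem},\qquad e(\mathbf X)=e_0+\sum_{k\in\mathcal J}e_k(\mathbf x_k),\qquad|\mathrm{rem}|\le n^{-2}.$$
Let $Y:\mathbb S\to\mathbb R^N$ list an orthonormal basis of the range of $\Pi$. Define
$$\zeta_0=\mathbb E_nr-e_0,\qquad \zeta_k=\mathbb E_n[rY(\mathbf x_k)]^\top Y-e_k .$$
Then (5.4) holds by the expansion of $\psi$ in Lemma E.1.

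By Lemma E.4, the terms $y-f^\circ$ and $\mathrm{rem}$ contribute at most $\rho_k+C\varepsilon$ to $\|\zeta_k\|$, and at most $C\varepsilon$ to $|\zeta_0|$. The remaining contribution is a block of $(\Gamma_k-I)\mathbf e$. Here $\Gamma_k$ is the Gram matrix of that lemma, and $\mathbf e$ is the coefficient vector of $e$, which has norm $E$. Each block has norm at most $\delta E$, and so do the blocks indexed by $\{0\}\cup\mathcal J$ taken together. This proves (5.5).

The same estimates give $|\mathbb E_n[(y-f^\circ)e]|\le CRE$ and $|\mathbb E_ne^2-E^2|\le\delta E^2$. Expanding $2\mathcal L=\mathbb E_nr^2$ proves the second part of (5.3). ∎

### B.3 Proof of Lemma 5.3

By (5.3) and Lemma 5.1(d), for $\tau\le\tilde\tau\le\hat\tau$,
$$E(\tilde\tau)\le2E(\tau)+CR,\qquad \int_{\tau}^{\tilde\tau}\sum_ka_k^2\|G_k\|^2\le C\big(E(\tau)^2+R^2\big).\tag{B.6}$$
Since $E(0)\le1$ and $R\le1$, we have $E\le H_0$ throughout, for a constant $H_0$.

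Let $A$ be a large constant, to be chosen below. Put $H_i=2^{-i}H_0$. Let $I_0,I_1,\dots$ be consecutive intervals starting at time zero, with lengths
$$|I_i|=A^2\sqrt s\,\iota/H_i .$$
We prove the following claim by induction on $i$.

> If $H_i\ge AR$ and $I_i\subset[0,\hat\tau]$, then $E\le H_{i+1}$ from the end of $I_i$ until $\hat\tau$.

Fix such an $i$. Write $H=H_i$, $I=I_i$ and $\lambda=H/(A\sqrt s)$. Then $\lambda\ge\varepsilon$ and $|I|=A\iota/\lambda$. By the induction hypothesis, $E\le H_l$ on $I_l$ for all $l\le i$. By (5.5), on $I$ we have
$$\|\zeta_k\|\le z_k:=\rho_k+C\varepsilon+\delta H,\qquad\sum_{k\in\mathcal J}z_k^2\le C(R^2+s\delta^2H^2).$$
The superscripts "lo" and "hi" denote the components of degrees in $[1,2m]$ and $(2m,\bar m]$. The constants in Steps 1–4 do not depend on $A$.

**Step 1: a strong group is rarely closed.** Let $B_k=\|g_k^\circ\|\le1$. Call $k\in\mathcal J$ *strong* if $B_k>400(\lambda+z_k)$. For such a group, let
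$$O_k=\{\tau\in I:a_k^2\le B_k/100\}.$$
On $O_k$ we have $\|F_k\|\le B_k/100$. Lemma E.1 gives $\|Kg_k^\circ-g_k^\circ\|\le B_k/20$. So (5.4) implies
$$\|G_k-g_k^\circ\|\le B_k/10\quad\text{on }O_k .$$

Let $p=\langle\theta_k,g_k^\circ\rangle/B_k$. By Lemma 5.1(c), on $O_k$,
$$p'\ge0.9B_ka_k\ge\tfrac12B_k\sqrt{\alpha^2+p^2},\qquad|p|\le1 .$$
Thus $\operatorname{arsinh}(p/\alpha)$ increases at rate at least $B_k/2$, within a range of length $C\iota$. Every connected component of $O_k$ therefore has length at most $C\iota/\lambda$.

We count the components that contain a time with $a_k^2<\lambda$. If such a component contains the left endpoint $\tau_I$ of $I$, then $\|e_k(\tau_I)\|\ge0.99B_k$.

Every other such component contains a passage of $a_k^2$ from $B_k/100$ down to $B_k/400$. During this passage $a_k\|G_k\|\ge cB_k^{3/2}$. Also, $\|\theta_k\|$ changes by at least $\sqrt{B_k}/20-2\alpha\ge\sqrt{B_k}/40$. Since $\|\theta_k'\|=a_k\|G_k\|$, the passage contributes at least $cB_k^2$ to $\int_Ia_k^2\|G_k\|^2$.

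Combining the bounds on the number and length of the components with (B.6),
$$\sum_{k\text{ strong}}B_k^2\,\big|\{\tau\in I:a_k^2<\lambda\}\big|\le\frac{C\iota}{\lambda}\sum_{k\in\mathcal J}\Big(\|e_k(\tau_I)\|^2+\int_Ia_k^2\|G_k\|^2\Big)\le\frac{C\iota H^2}{\lambda}.\tag{B.7}$$

**Step 2: low frequencies.** If $a_k^2\ge\lambda$, then (5.4) and Lemma E.1 give
$$\|e_k^{\rm lo}\|^2\le3a_k^2\|G_k\|^2/\lambda+2z_k^2 .$$
If $a_k^2<\lambda$, then $\|e_k^{\rm lo}\|\le B_k+\lambda$. This is at most $2B_k$ for a strong group, and at most $401(\lambda+z_k)$ for any other. By (B.6) and (B.7),
$$\frac1{|I|}\int_I\sum_{k\in\mathcal J}\|e_k^{\rm lo}\|^2\le\frac{C\iota H^2}{\lambda|I|}+C\big(s\lambda^2+R^2+s\delta^2H^2\big)\le CH^2\Big(\frac1A+s\delta^2\Big).$$

**Step 3: high frequencies.** The polynomial $g_k^\circ$ has no high part, so $e_k^{\rm hi}=-F_k^{\rm hi}=-a_kK\theta_k^{\rm hi}$. By (5.4),
$$\big(\|\theta_k^{\rm hi}\|^2\big)'=2\langle F_k^{\rm hi},\zeta_k-F_k^{\rm hi}\rangle\le\|\zeta_k\|^2-\|e_k^{\rm hi}\|^2 .$$
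Integrate from time zero, where $\theta_k=0$, to the end of $I$. We have $\sum_{l\le i}|I_l|\le2|I|$ and $\sum_{l\le i}H_l^2|I_l|\le2H_0H|I|$. Hence (5.5) and $\delta^2\le R\le H/A$ give
$$\frac1{|I|}\int_I\sum_{k\in\mathcal J}\|e_k^{\rm hi}\|^2\le C(R^2+\delta^2H)\le CH^2/A .$$

**Step 4: halving the error.** Since $e_0=\mathbb E_nr-\zeta_0$, Lemma 5.1(b) and (5.5) bound the average of $e_0^2$ over $I$ by $C(R^2+\delta^2H^2)$. Altogether,
$$\frac1{|I|}\int_IE^2\le CH^2(1/A+s\delta^2).$$
For $A$ large, (5.2) makes this at most $H^2/64$. So $E\le H/8$ at some time in $I$. By (B.6), $E\le H/4+CR\le H/2$ from then on. This proves the claim.

Now fix $A$. On each $I_i$ with $H_i\ge AR$ we have $\tau\le2|I_i|$, so $E\le H_i\le2A^2\sqrt s\,\iota/\tau$. After the last such interval, or throughout if there is none, $E\le AR$. ∎

## Appendix C. Proof of Theorem 4.1

We work on the event of Lemma 5.1. Let $T\in[\tau^*/2,\tau^*]$ be the time of iteration $T^*$, and let $\nu=\sqrt{N+1}$. The assumption on $n$ gives $2\nu\le T\le n-1$. Since $|r|\le1$, Lemma E.1 gives $\|G_k\|\le\nu$. Put
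$$\chi=(\nu^3\iota^2/T)^{1/4}\asymp(N^4\iota^5/n)^{1/8}.$$

Suppose for now that both labels occur in the sample. Since $\mathcal L\le1$, every training point has $yf\ge-n$. Also $|f-b|\le C\nu n$. Hence $|b|\le Cn^2$ at all times.

The next lemma replaces the independence of the groups. Its proof shows that the residual varies slowly for most of the time. A gradient that is both large and slowly varying would make its gate grow beyond the bound of Lemma 5.1(c).

**Lemma C.1.** For every $k\le D$, $\int_0^T\|G_k\|\le CT\chi$.

*Proof.* **Step 1: the residual varies slowly.** Let $h_0=Q^{-30}$. For $0<h\le h_0$, write $[w](\tau)=w(\tau+h)-w(\tau)$. Let $z=(a_k,\theta_k)_{k\le D}$ and $\mathrm{err}_k=a_k'-\langle\theta_k,G_k\rangle$.

Lemma 5.1 gives $|a_k'|\le\|\theta_k'\|+|\mathrm{err}_k|$ and $\int_0^n\sum_k\|\theta_k'\|^2\le3$. By the Cauchy–Schwarz inequality,
$$\|[z](0)\|^2\le Ch_0,\qquad\int_0^T\|[z]\|^2\le Ch_0^2 .\tag{C.1}$$

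Let $\hat G_k=(G_k(\tau)+G_k(\tau+h))/2$. The product rule for differences gives
$$\tfrac12\big(\|[z]\|^2\big)'=\sum_k\Big(2[a_k]\langle[\theta_k],\hat G_k\rangle+\langle[a_k\theta_k],[G_k]\rangle+[a_k][\mathrm{err}_k]\Big).$$
The first terms sum to at most $\nu\|[z]\|^2$. By Lemma 5.1(a), the second terms sum to
$$\mathbb E_n\big([r][f]\big)-[b]\,[\mathbb E_nr]+O(\xi).$$
Since $0\le\partial_f^2\ell\le1$, we have $[r][f]\le-[r]^2$. By Lemma 5.1(b,c) and $|b|\le Cn^2$, all the remaining terms have total integral at most $Q^3\xi\le h_0^2$. Thus, for every $\tau_0\le T$,
$$\int_{\tau_0}^T\mathbb E_n\big([r]^2\big)\le\tfrac12\|[z](\tau_0)\|^2+C\nu h_0^2 .\tag{C.2}$$

Let $\bar G_k(\tau)=h_0^{-1}\int_\tau^{\tau+h_0}G_k$, and note that $\|[G_k]\|^2\le\nu^2\mathbb E_n([r]^2)$. Apply (C.2) with $\tau_0=0$ and average over $h$. This gives
$$\int_0^T(1+a_k)\|G_k-\bar G_k\|\le C\nu\sqrt{nTh_0}\le\alpha .\tag{C.3}$$
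Next take $h=h_0$. By (C.1), some $\tau_0\le1$ has $\|[z](\tau_0)\|^2\le Ch_0^2$. Since $\bar G_k'=[G_k]/h_0$, (C.2) gives
$$\int_1^T\|\bar G_k'\|^2\le C\nu^3 .\tag{C.4}$$

**Step 2: a slowly varying gradient is small.** Fix $0<\lambda\le\nu$. Divide $[1,T]$ into windows of length $L=A\iota/\lambda$ and one shorter remainder, where $A$ is a large constant. Call a window *good* if the integral of $\|\bar G_k'\|^2$ over it is at most $\lambda^2/(4L)$. On a good window, $\bar G_k$ varies by at most $\lambda/2$.

Suppose that $\|\bar G_k\|\ge\lambda$ somewhere in a good window. Then some unit vector $w$ has $\langle\bar G_k,w\rangle\ge\lambda/2$ on the whole window. Let $p$ equal $\langle\theta_k,w\rangle$ at its left endpoint and solve $p'=a_k\langle\bar G_k,w\rangle$.

By (C.3), $|p|\le\|\theta_k\|+\alpha$. Hence $\alpha^2+p^2\le6a_k^2\le Cn$. It follows that $\operatorname{arsinh}(p/\alpha)$ increases at rate at least $\lambda/5$, within a range of length $C\iota$. This is impossible for large $A$.

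So $\|\bar G_k\|<\lambda$ on every good window. By (C.4), at most $C\nu^3L/\lambda^2$ windows are not good. Therefore
$$\big|\{\tau\in[1,T]:\|\bar G_k\|\ge\lambda\}\big|\le\min\{T,\ C\nu^3\iota^2/\lambda^4\}.$$
Integrating over $\lambda$ gives $\int_1^T\|\bar G_k\|\le CT\chi$. The interval $[0,1]$ and the error (C.3) add at most $\nu+\alpha\le CT\chi$. ∎

*Proof of Theorem 4.1.* **Optimization.** By Lemma E.1, $g_k=Kw_k$ with $\|w_k\|\le2\|g_k\|$. Convexity of the loss and Lemma 5.1(a) give
$$\mathcal L-\mathbb E_n\ell(g,y)\le\mathbb E_n[r(g-f)]\le(g_0-b)\mathbb E_nr+\sum_k\langle w_k,G_k\rangle-\frac12\Big(\sum_k\|\theta_k\|^2\Big)'+\xi .$$
Integrate over $[0,T]$, and use Lemma 5.1(b,d) and Lemma C.1. We obtain
$$\mathcal L(T)+\frac1{2T}\sum_k\|\theta_k(T)\|^2\le\mathbb E_n\ell(g,y)+C(1+\|g\|_*)\chi .\tag{C.5}$$

This inequality also holds when all labels agree. In that case $\int\mathbb E_n|r|=\int|\mathbb E_nr|\le\xi$. Hence $\|\theta_k\|\le C\nu\sqrt n\,\xi$, and $\mathbb E_n|r|\le\xi$ at some time $\tau\le1$. Since $\ell=-\log(1-|r|)$, it follows that $\mathcal L(T)\le3\xi$.

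**Generalization.** Consider the functions $b+\sum_k(Kw_k)(\mathbf x_k)$ with $b$ fixed and $\sum_k\|w_k\|\le B$. Their Rademacher complexity is at most
$$B\,\mathbb E\max_k\big\|\mathbb E_n[\varsigma\,\psi(\cdot,\mathbf x_k)]\big\|\le CB\nu\sqrt{\iota/n},$$
where $\varsigma$ denotes independent random signs. Indeed, each norm has mean at most $\nu/\sqrt n$ and concentrates by the bounded differences inequality.

The truncated loss is 1-Lipschitz and bounded by $1+\log n$. The Rademacher bound of Bartlett and Mendelson (2002) thus shows that, uniformly over this class, the truncated population loss exceeds the truncated empirical loss by at most
$$C\big(\nu(1+B)+\log n\big)\sqrt{\iota/n}.$$
We take a union bound over integers $B\le Cn$ and a $1/n$-grid of $|b|\le Cn^2$. Larger values of $|b|$ give no new truncated functions. The total failure probability is at most $1/(4n)$.

Apply this to the trained model, for which $\sum_ka_k\|\theta_k\|\le1+\sum_k\|\theta_k\|^2$. Truncation increases the empirical loss by at most $1/n$. For small $c_0$ we have $C\nu\sqrt{\iota/n}\le1/(2T)$. So $\mathbb E\ell(\bar f,y)$ is at most the left side of (C.5) plus $C\chi$.

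Finally, $|g|\le\nu\|g\|_*$. Hoeffding's inequality gives $\mathbb E_n\ell(g,y)\le\mathbb E\ell(g,y)+C(1+\|g\|_*)\chi$, with failure probability at most $1/(4n)$. ∎

*Proof of Corollary 4.2.* Here $N$ is polylogarithmic in $n$, so $N^4\iota^5/n\to0$. Truncating the log-odds gives bounded functions of $\mathbf x_{j^*}$ whose risk approaches the smallest possible cross-entropy risk. Polynomials are dense in $L^1$ of every Borel probability measure on $\mathbb S$, and the loss is Lipschitz. So a fixed polynomial comes arbitrarily close to that risk, and it is an admissible comparator for all large $n$.

By Theorem 4.1, the excess cross-entropy risk tends to zero in probability. The excess classification error is at most a constant times its square root (Zhang, 2004). ∎

## Appendix D. Proof of Proposition 3.5

We use the usual bump functions. For each large $J$, choose $J$ disjoint caps of equal radius $\asymp J^{-1/q}$. On the first cap take a smooth mean-zero bump $\chi_1$ at that scale, with $|\chi_1|\le1$ and $\|\chi_1\|^2\asymp1/J$. Copy it to the other caps by rotations, $\chi_i=\chi_1\circ O_i^{-1}$. For $\varsigma\in\{\pm1\}^J$, put
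$$g_\varsigma=c_1J^{-\beta/q}\sum_i\varsigma_i\chi_i .$$
For each integer $p$, the sum has $H^{2p}$ norm $O(J^{2p/q})$. Interpolation gives $\|g_\varsigma\|_{H^\beta}\le1$ for small $c_1$.

**Part 1.** For two regression functions bounded by $1/2$, the Kullback–Leibler divergence between the laws of the samples is at most $Cn$ times their squared $L^2$ distance.

First take $\mathcal J=[s]$ and $J=\lceil n^{q/(2\beta+q)}\rceil$, and give each group a function $g_\varsigma$. The sum is bounded by $1/2$ because $s\varepsilon_n\le c$. The Varshamov–Gilbert bound supplies $e^{csJ}$ such sums with pairwise squared distances $\asymp c_1^2sJ^{-2\beta/q}$. Their divergences are at most $Cc_1^2sJ$. For small $c_1$, Fano's inequality gives the lower bound $csn^{-2\beta/(2\beta+q)}$.

Next suppose that $D/s$ exceeds a large constant. There are $e^{cs\log(D/s)}$ subsets of size $s$ with pairwise symmetric differences at least $s/2$ (Massart, 2007, Lemma 4.10). On each subset, let $g_k(\mathbf x)$ be $c_1\sqrt{\log(D/s)/n}$ times the first coordinate of $\mathbf x$. The same argument gives the lower bound $cs\log(D/s)/n$. Since $s\le n$ and $(\log n)/n\le Cn^{-2\beta/(2\beta+q)}$, the two bounds imply the claim.

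**Part 2.** Fix $\mathbf x_2,\dots,\mathbf x_D$ and view (3.1) as a function of $\mathbf x=\mathbf x_1$. Each query $j\ne1$ contributes
$$\frac{A_j+e^{L_j(\mathbf x)}L_0(\mathbf x)}{B_j+e^{L_j(\mathbf x)}},$$
with constants $A_j,B_j$ and affine functions $L_0,L_j$. The query $j=1$ involves one quadratic logit and $\Lambda-1$ affine logits. All these functions lie in one class $\mathcal F$ with $O(\Lambda)$ parameters, computed by $O(\Lambda)$ arithmetic operations and exponentials.

A class computed from $p$ parameters by $t$ such operations and comparisons has VC dimension $O(t^2p^2)$ (Anthony and Bartlett, 1999, Theorem 8.14). So $\operatorname{sign}\mathcal F$ has VC dimension at most $\mathsf V=\lceil C\Lambda^4\rceil$.

Let $J$ be a large constant multiple of $\mathsf V$, and draw $\varsigma$ uniformly. Fix $\mathbf x$ with $\chi_1(\mathbf x)\ne0$. By Sauer's lemma, $\mathcal F$ realizes at most $(eJ/\mathsf V)^{\mathsf V}$ sign patterns on $O_1\mathbf x,\dots,O_J\mathbf x$. By Hoeffding's inequality, with probability at least $1-(eJ/\mathsf V)^{\mathsf V}e^{-J/8}\ge1/2$, every pattern disagrees with $g_\varsigma$ at $J/4$ or more of these points. Integrating over $\mathbf x$,
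$$\mathbb E_\varsigma\inf_{F\in\mathcal F}\|F-g_\varsigma\|^2\ge c_1^2J^{-2\beta/q}\,\frac J8\,\|\chi_1\|^2\ge c\Lambda^{-8\beta/q}.$$
Choose a $\varsigma$ that attains this bound, and average over $\mathbf x_2,\dots,\mathbf x_D$. ∎

## Appendix E. Technical lemmas

### E.1 The attention kernel

Let $Y_l$ list an orthonormal basis of the $N_l$ spherical harmonics of degree $l$. The addition theorem gives $\|Y_l(\mathbf x)\|^2=N_l\le Cl^{d-2}$ for $l\ge1$.

**Lemma E.1.** We have $\psi(\omega,\mathbf x)=\sum_{l\ge1}K_lY_l(\omega)^\top Y_l(\mathbf x)$, where $0<K_l\le1$ for all $l$ and $K_l\ge0.95$ for $l\le2m$. If the constant in $\bar m$ is large enough and $N\le n$, then
$$\sum_{l>\bar m}K_lN_l\le n^{-10}.$$
Consequently $\varphi\le N+2$, $\ \|\psi(\cdot,\mathbf x)\|^2\le N+1$ and $\|(I-\Pi)\psi(\cdot,\mathbf x)\|\le n^{-5}$.

*Proof.* The Funk–Hecke formula gives $K_l=I_{l+d/2-1}(\kappa)/I_{d/2-1}(\kappa)$, where $I_a$ is the modified Bessel function. Amos (1974) proves that, for $a\ge0$,
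$$e^{-\operatorname{arsinh}((a+1)/\kappa)}\le I_{a+1}(\kappa)/I_a(\kappa)\le e^{-\operatorname{arsinh}(a/\kappa)}.$$
Multiplying the lower bounds gives $K_l\ge e^{-dl^2/(2\kappa)}\ge e^{-1/20}$ for $l\le2m$.

Multiplying the upper bounds gives $K_l\le\exp(-c\min\{l^2/\kappa,l\})$ for $l\ge2$. For $l>\bar m$ this is at most $n^{-12l/\bar m}$, once the constant in $\bar m$ is large. The tail sum is then at most $C\bar m^qn^{-12}\le n^{-10}$. ∎

**Lemma E.2.** Under Condition 3.2, with probability at least $1-1/(2n)$, all $\mathbf x,\mathbf x'\in\mathbb S$ satisfy
$$\Big|\frac1\Lambda\sum_j\psi(\omega_j,\mathbf x)\Big|\le\Lambda^{-1/3},\qquad\Big|\frac1\Lambda\sum_j\psi(\omega_j,\mathbf x)\psi(\omega_j,\mathbf x')-\langle\psi(\cdot,\mathbf x),\psi(\cdot,\mathbf x')\rangle\Big|\le\Lambda^{-1/3}.$$

*Proof.* The summands are bounded by $Cn^2$ and are $Cn^4$-Lipschitz in $(\mathbf x,\mathbf x')$. Apply Hoeffding's inequality on a $\Lambda^{-1}$-net. The failure probability is at most $(C\Lambda)^{2d}\exp(-c\Lambda^{1/3}/n^4)$. ∎

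### E.2 Approximation and concentration

**Lemma E.3.** Under Definition 3.1, there are mean-zero polynomials $g_k^\circ$ of degree at most $2m$ such that $\|g_k-g_k^\circ\|\le\rho_k$, $\ \|g_k^\circ\|\le\|g_k\|$ and $\|f^\circ\|_\infty\le C$.

*Proof.* Multiply the degree-$l$ component of $g_k$ by $\phi(l/m)$. Here $\phi$ is a smooth cutoff with values in $[0,1]$, equal to one on $[0,1]$ and to zero on $[2,\infty)$. The two $L^2$ bounds are immediate.

This operator is bounded on $L^\infty(\mathbb S)$ uniformly in $m$ (Dai and Xu, 2013, Theorem 2.6.3). By independence, the essential oscillation of $f^*$ is the sum of those of the $g_k$. Hence $\sum_k\|g_k\|_\infty\le2$, which gives the last bound. ∎

**Lemma E.4.** Assume the hypotheses of Theorem 3.3. Let $\Gamma_k$ be the empirical Gram matrix of the constant function and the entries of $Y(\mathbf x_l)$ for $l\in\mathcal J\cup\{k\}$. With probability at least $1-1/(2n)$, for all $k\le D$,
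$$\|\Gamma_k-I\|\le\delta:=C\sqrt{sN\iota/n},\qquad\big\|\mathbb E_n[(y-f^\circ)Y(\mathbf x_k)]\big\|\le\rho_k+C\varepsilon,\qquad|\mathbb E_n(y-f^\circ)|\le C\varepsilon .$$

*Proof.* The feature vector defining $\Gamma_k$ is isotropic, and its squared norm is at most $3sN$. The matrix Chernoff inequality (Tropp, 2012) bounds the failure probability for one $k$ by $2n\exp(-c\delta^2n/(sN))$.

The vector $(y-f^\circ)Y(\mathbf x_k)$ has norm at most $C\sqrt N$, and its second moment in every unit direction is at most $C$. By independence, its mean is the coefficient vector of $\Pi(g_k-g_k^\circ)$ for $k\in\mathcal J$, and zero otherwise. Talagrand's inequality in the form of Bousquet (2002) bounds the deviation of its average by
$$C\big(\sqrt{N/n}+\sqrt{\iota/n}+\sqrt N\iota/n\big)\le C\varepsilon,$$
with failure probability at most $Q^{-3}$. Here we used $N\iota\le n$.

The third bound is Hoeffding's inequality. A union bound over $k$ finishes the proof. ∎
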